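# A Sizing Law for Online Storage Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much storage does a wind farm need for its mismatch penalty, under the best online control, to come within $\varepsilon$ of what unlimited storage would achieve? This question is usually answered by solving a Markov decision process for each candidate capacity. We answer it with one integral $S(\varepsilon)$, built from the Lundberg exponents of the storage's responses to fixed prices. We consider the long-run average cost of a single storage without self-discharge, with a known input law, moves of at most $R$ per slot, and $L$-Lipschitz costs. For every i.i.d. input law and convex cost, capacity $S(\varepsilon)$ suffices, with no error term. Conversely, no controller that sees $k$ slots ahead can save more than $(k+1)R[7+4\ln\ln(3+2LR/\varepsilon)]$ of this capacity, and the double logarithm cannot be removed. For inputs modulated by a finite irreducible Markov chain, and for possibly nonconvex costs, the required capacity is $S(\varepsilon)+O(1)$, with a model-dependent constant. A one-shot rule whose value function depends only on the state of charge attains this bound.**

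***Index Terms*—Storage control, storage sizing, wind power, Markov decision process, Lundberg inequality.**

## I. Introduction

A wind farm pays a penalty when its delivery departs from its commitment. Storage reduces this penalty by an amount that depends on its capacity and on how it is operated. Sizing and control therefore have to be treated together.

Lu et al. [1] control the storage by a one-shot rule, which minimizes the current penalty plus a value function of the state of charge (SoC). They compute this function from samples by a discretized linear program, and size the storage by repeating the computation over capacities. Their analysis compares the rule with the optimal online policy and treats the inputs as independent.

This leaves three questions. What does the optimal policy achieve at a given capacity? How much capacity could a forecast replace? Does a value function of the SoC alone remain adequate when wind and prices are correlated in time? In the model of Section II, one formula answers all three.

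### A. Related Works

One line of work studies storage through dynamic programming and derives structural properties of optimal control and sizing [1], [2]. Another gives guarantees for particular algorithms. Qin et al. [3] obtain an optimality gap of order $1/C$ at capacity $C$ by Lyapunov optimization. Srivastava and Koksal [4] obtain order $(\log C)^2/C^2$ for smooth utilities. Related square-root and logarithmic tradeoffs for queues are due to Berry and Gallager [5] and Neely [6]. Recently, Anunrojwong et al. [7] related finite-horizon regret in storage trading to the local shape of the price law. These tradeoffs are orders of magnitude, each under its own regularity condition. We determine the capacity up to an additive term, without regularity conditions on the distribution of prices or mismatches.

Our formula has two direct predecessors. Ata, Harrison, and Shepp [8] solve a Brownian drift control problem with a finite buffer. Their equation for the optimal cost has the form of our integral, with a constant variance in the numerator. Lundberg's inequality [9] bounds the overflow of an *uncontrolled* random walk by an exponential. Theorem 1 is a Lundberg inequality for the optimally controlled walk. To our knowledge, neither it nor its converse was known.

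The proof of Theorem 2 uses standard tools for Markov additive processes [10] and the perturbed test function method [11].

### B. Our Contributions

- *Sizing Law With Universal Constants:* For i.i.d. inputs and convex costs, capacity $S(\varepsilon)$ always suffices. It is optimal up to an explicit additive term, even against controllers with finite perfect lookahead.
- *Forecast-Free Control Under Correlation:* For finite-state Markov-modulated inputs and possibly nonconvex costs, the law holds up to a bounded term. A one-shot rule attains it without observing the modulating chain.
- *Sharp Scaling Regimes:* The $1/C$, $1/C^2$, and exponential regimes, and the powers between them, follow from the same integral, with their leading constants or decay rates.

Section II gives the model and Section III defines the integral. Sections IV and V treat independent and correlated inputs. Section VI concludes. Complete proofs are in the Appendix.

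## II. System Models

In slot $t$, the controller observes an input $q_t$, changes the SoC by $u_t\in U(q_t)$, and pays $c(q_t,u_t)$. The SoC must satisfy

$$s_t=s_{t-1}+u_t\in[0,C].$$

The input process is stationary. The following assumption holds throughout.

*Assumption 1:* Each $U(q)$ is a closed interval with $0\in U(q)\subseteq[-R,R]$. The cost is measurable, $c(q,\cdot)$ is $L$-Lipschitz on $U(q)$, and $\mathbb E|c(q,0)|<\infty$.

In the wind commitment model of [1], $q=(p^+,p^-,\hat w,w)$ lists the surplus price, shortage price, commitment, and generation. With efficiencies $\eta^+\le1\le\eta^-$, the delivery and penalty are

$$d=w-\frac{\max(u,0)}{\eta^+}+\frac{\max(-u,0)}{\eta^-},\qquad c=p^+(d-\hat w)^++p^-(\hat w-d)^+ .$$

Assumption 1 holds with bounded prices, integrable mismatch, and charging and discharging limits. This cost is convex in $u$ if the storage is lossless or surplus is free. Otherwise it can be nonconvex.

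Let $\rho(C)$ be the infimum of $\limsup_T T^{-1}\mathbb E\sum_{t\le T}c(q_t,u_t)$ over initial SoCs and admissible policies. The information available to the policies is specified in each theorem. The one-shot rule with value function $F$ is

$$u_t\in\arg\min\{c(q_t,u)+F(s_{t-1}+u):\ u\in U(q_t),\ s_{t-1}+u\in[0,C]\}.\tag{1}$$

## III. Storage Sizing Law: The Basics

### A. Response to a Fixed Price

Suppose that the capacity constraint is replaced by a price $\lambda$ per unit of SoC. Define

$$\phi_q(\lambda)=\min_{u\in U(q)}\{c(q,u)+\lambda u\},\qquad H(\lambda)=\mathbb E\phi_q(\lambda),\qquad H^*=\max_\lambda H(\lambda).$$

Let $u_q(\lambda)$ be the smallest minimizer. It is the right derivative of $\phi_q$, so it is nonincreasing and right-continuous. It is nonpositive for $\lambda\ge L$ and nonnegative for $\lambda<-L$. Hence $H$ has a maximizer in $[-L,L]$. Put

$$G(\lambda)=H^*-H(\lambda),\qquad m(\lambda)=-\mathbb Eu_q(\lambda).$$

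The function $G$ is convex and nonnegative, with right derivative $m$.

Since $\sum_tu_t$ is bounded, $\rho(C)\ge H^*$. The theorems below show that $\rho(C)\to H^*$, so $H^*$ is the cost with unlimited storage. The *required capacity* is

$$C(\varepsilon)=\inf\{C\ge0:\rho(C)\le H^*+\varepsilon\}.$$

### B. The Sizing Integral

For the input processes considered below, define

$$r_\lambda(\tau)=\lim_{n\to\infty}\Big(\mathbb E\,e^{\tau\sum_{t\le n}u_{q_t}(\lambda)}\Big)^{1/n},\qquad \sigma^2(\lambda)=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{t\le n}u_{q_t}(\lambda).$$

For i.i.d. inputs, these are the moment generating function and the variance of $u_q(\lambda)$.

If $m(\lambda)\ne0$, the *Lundberg exponent* $\theta(\lambda)$ is the nonzero root of $r_\lambda(\tau)=1$. It has the sign of $m(\lambda)$, and is set to $\pm\infty$ accordingly if there is no such root. If $m(\lambda)=0$, set $\theta(\lambda)=0$. Monotonicity of $u_q$ makes $\theta$ nondecreasing.

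*Definition 1 (Sizing Integral):* Let $a=m/\theta$ where $m\neq0$, and $a=\sigma^2/2$ where $m=0$. For $\varepsilon>0$,

$$\boxed{\,S(\varepsilon)=\int\frac{a(\lambda)}{\varepsilon+G(\lambda)}\,d\lambda\,}\tag{2}$$

The function $a$ is bounded, nonnegative, and zero outside $[-L,L]$. Where $m\ne0$, the integrand equals $d\ln(\varepsilon+G)/\theta$. Informally, each factor of $e$ in $\varepsilon+G$ uses one Lundberg length $1/|\theta|$ of capacity.

Evaluating (2) takes one scalar root per price. No Bellman equation is involved.

## IV. Storage Sizing Law: Independent Inputs

Write $\rho_k$ and $C_k$ for the optimal cost and required capacity when the controller knows $q_1,\dots,q_{t+k}$ in slot $t$. The ordinary online problem is $k=0$.

*Theorem 1 (Sizing Law and Value of Lookahead):* Let the inputs be i.i.d. and each $c(q,\cdot)$ convex. For all $\varepsilon>0$ and $k\ge0$,

$$S(\varepsilon)-(k+1)R\Big[7+4\ln\ln\Big(3+\frac{2LR}{\varepsilon}\Big)\Big]\le C_k(\varepsilon)\le C_0(\varepsilon)\le S(\varepsilon).\tag{3}$$

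For a fixed model and fixed $k$, the difference $S(\varepsilon)-C_k(\varepsilon)$ is also bounded uniformly in $\varepsilon$.

The upper bound is a guarantee at every accuracy. The lower bound is informative when the capacity covers many slots of operation. The rate-limit scale $R$, the horizon $k$, and a double logarithm then bound everything that better control or perfect short-term forecasts could save.

The proof studies the one-step fluctuation of the optimal marginal value around each price $\lambda$. This fluctuation defines a density on the SoC axis with mass exactly $\rho_k(C)-H^*+G(\lambda)$. As $\lambda$ increases, the density travels from the empty end to the full end. An exponential mean at the Lundberg exponent measures its speed, which is the integrand of (2).

*Proposition 1 (The Double Logarithm Is Necessary):* For every sufficiently small $\varepsilon$, there is an i.i.d. convex model with $L=R=1$ and $S(\varepsilon)-C_0(\varepsilon)\ge\frac12\ln\ln(1/\varepsilon)$.

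*Remark:* Theorem 1 applies in particular to the empirical law of a dataset. It thus brackets the required capacity of the undiscounted sample-average model without solving that model.

## V. Storage Sizing Law: Correlated Inputs

### A. Forecast-Free Control

*Assumption 2:* There is a stationary irreducible Markov chain $z_t$ on a finite set $\mathcal Z$. Given the past, the law of $(q_t,z_t)$ depends only on $z_{t-1}$.

The inputs may be continuous and the chain may be periodic. Thus $z_t$ can carry the time of day, a weather regime, and finite-valued forecasts.

We compare two capacities. Let $C_{\rm full}(\varepsilon)$ be the required capacity for policies that observe the history of both $q$ and $z$. Let $C_{\rm SoC}(\varepsilon)$ be the required capacity for the rules (1) with a convex function $F$ of the SoC alone.

*Theorem 2 (Sizing Law Under Correlation):* Let Assumption 2 hold. The costs need not be convex. There is a constant $K$, depending on the model but not on $\varepsilon$, such that for all $\varepsilon>0$,

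$$S(\varepsilon)-K\le C_{\rm full}(\varepsilon)\le C_{\rm SoC}(\varepsilon)\le S(\varepsilon)+K.\tag{4}$$

Observing the chain is therefore worth at most $2K$ of capacity, however small the target gap is. This supports the one-shot architecture of [1] under temporal correlation and conversion losses.

The proof constructs the value function. On the prices near the minimizers of $G$, it solves

$$F''(s)=\kappa(s)\,\frac{\varepsilon+G(F'(s))}{a(F'(s))}.\tag{5}$$

With $\kappa\equiv1$, this is the differential form of (2). The factor $\kappa\le1$ slows the curve where the price response changes quickly, at a bounded total cost in capacity. Correlation enters (5) through $a$, since $G$ depends only on the marginal input law.

### B. Scaling Regimes

*Corollary 1 (Value of Capacity):* Fix a model as in Theorem 1 (with any fixed $k$) or Theorem 2. As $C\to\infty$:

1. If $G$ vanishes exactly on an interval of length $\ell>0$, inside which $\sigma^2>0$, then
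$$\rho(C)-H^*\sim\frac{\sigma^2\ell}{2C}.$$
2. If $G(\lambda^*+x)\sim\beta|x|^\alpha$ as $x\to0$, with $\alpha>1$, $\beta>0$, and $\sigma^2=\sigma^2(\lambda^*)>0$, then
$$\rho(C)-H^*\sim\beta^{-\frac1{\alpha-1}}\Big(\frac{\pi\sigma^2}{\alpha\sin(\pi/\alpha)\,C}\Big)^{\frac{\alpha}{\alpha-1}}.$$
For $\alpha=2$, this is $\pi^2\sigma^4/(4\beta C^2)$.
3. If $G$ has a unique minimizer, at which $\theta$ has finite one-sided limits $\theta_-<0<\theta_+$, then
$$\ln(\rho(C)-H^*)\sim-\frac{C}{1/\theta_++1/|\theta_-|}.$$

In the first two regimes, the required capacity is asymptotically proportional to the long-run variance. Treating correlated inputs as independent therefore misjudges it by the ratio of the long-run variance to the one-slot variance.

## VI. Conclusion

One integral determines the storage capacity needed for a given optimality gap. For i.i.d. inputs and convex costs, it is a rigorous upper bound with a universal converse. For finite-state Markov-modulated inputs, it is exact up to a bounded term and is attained by a forecast-free one-shot rule.

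The results concern one storage, a known law, and bounded moves without self-discharge. We have not made the constant in Theorem 2 explicit. Finite-sample guarantees for estimating (2), and an analogue for networks, are natural next steps.

## Appendix

### A. Proof of Theorem 1

Fix $C\ge0$ and $k$, and put $R_k=(k+1)R$.

*1) Bellman equation.* Let $z$ list the next $k$ inputs. For $k\ge1$, a step consumes the first entry $q$ of $z$ and appends a fresh input, producing $z'$. For $k=0$, $z$ is empty and $q$ is fresh. In both cases, $z'$ has the law of $z$ and is independent of $q$.

Let $f$ be convex and $L$-Lipschitz on $[0,C]$, and $+\infty$ elsewhere. Define

$$T_qf(y)=\min_{u\in U(q)}\{c(q,u)+f(y+u)\}.$$

Its convex conjugate is $f^*-\phi_q$. Let $x(\lambda)$ be the right derivative of $f^*$. Then the right slope of $T_qf$ is

$$\Lambda(y)=\inf\{\lambda:\ x(\lambda)-u_q(\lambda)>y\}.\tag{6}$$

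We have $x=C$ for $\lambda\ge L$ and $x=0$ for $\lambda<-L$. Hence $\Lambda\le L$ on $(-\infty,C)$ and $\Lambda\ge-L$ on $(0,\infty)$. So $T_q$ preserves convexity and the Lipschitz bound on $[0,C]$. By (6), it also preserves the pointwise order of slopes.

Run value iteration from $-Ls$, normalizing each iterate to vanish at $s=0$. The slopes increase and are bounded. The iterates therefore converge uniformly in $s$, for each $z$, to a convex $L$-Lipschitz function $h(\cdot,z)$ satisfying

$$\mathbb E[T_qh(\cdot,z')(s)\mid z]=h(s,z)+b(z),\qquad s\in[0,C],\tag{7}$$

for an integrable $b$. Since $h$ is bounded, telescoping gives $\rho_k(C)=\mathbb Eb(z)$.

Let $x(\lambda,z)$ correspond to $h(\cdot,z)$, and let $\Lambda$ be the slope of $T_qh(\cdot,z')$. Put

$$X(\lambda)=x(\lambda,z),\qquad Y(\lambda)=x(\lambda,z')-u_q(\lambda).$$

Differentiating (7) gives

$$h'(y,z)=\mathbb E[\Lambda(y)\mid z],\qquad 0<y<C.\tag{8}$$

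If $z$ and $\tilde z$ differ only in their first $j$ entries, then

$$x(\lambda,z)\le x(\lambda,\tilde z)+2jR\quad\text{for all }\lambda.\tag{9}$$

This is trivial for $j=0$. For the induction step, append the same fresh input to both lists. Then $Y\le\tilde Y+2jR$, so $\tilde\Lambda(y)\le\Lambda(y+2jR)$. By (8), $h'(y,\tilde z)\le h'(y+2jR,z)$ for $0<y<C-2jR$, which gives (9).

*2) A density for each price.* Until Step 4, assume $\bar\varepsilon:=\rho_k(C)-H^*>0$, and write $g=\bar\varepsilon+G$. For $\lambda\in[-L,L]$, define

$$\omega_\lambda(y)=\begin{cases}\mathbb E(\Lambda(y)-\lambda)^+,&y<0,\\ \mathbb E\big[(\lambda-\Lambda(y))^+-(\lambda-h'(y,z))^+\big],&0<y<C,\\ \mathbb E(\lambda-\Lambda(y))^+,&y>C.\end{cases}$$

By (8) and Jensen's inequality, $\omega_\lambda\ge0$. It is Lipschitz in $\lambda$, and in all three cases

$$\partial_\lambda\omega_\lambda(y)=\Pr(Y(\lambda)>y)-\Pr(X(\lambda)>y)\quad\text{for a.e. }\lambda.\tag{10}$$

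We need three more properties.

*Support.* If $y$ is above the essential ranges of both $X(\lambda)$ and $Y(\lambda)$, the positive parts defining $\omega_\lambda(y)$ vanish. If $y$ is below both ranges, they vanish or cancel by (8). By (9), $\omega_\lambda$ is thus supported on an interval of length at most $2R_k$ inside $[-R,C+R]$.

*End points.* The bounds on $\Lambda$, together with (8), show that $\omega_{-L}$ is supported on $(-\infty,0]$ and $\omega_L$ on $[C,\infty)$.

*Mass.* Write $f=T_qh(\cdot,z')$. Then

$$\int_C^\infty(L-\Lambda(y))^+dy=f^*(L)-LC+f(C)=f(C)-h(C,z')-\phi_q(L).$$

By (7), the expectation is $\rho_k(C)-H(L)=g(L)$. By (10), the derivative of the mass of $\omega_\lambda$ is $\mathbb E(Y-X)=m$. Hence

$$\int\omega_\lambda(y)\,dy=g(\lambda).$$

*3) The speed of the density.* Define

$$A(\tau,\lambda)=\int e^{-\tau y}\omega_\lambda(y)\,dy,\qquad Z(\tau,\lambda)=-\frac1\tau\ln\frac{A(\tau,\lambda)}{g(\lambda)}.$$

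At $\tau=0$, let $Z$ be the mean of the probability density $\omega_\lambda/g$. In all cases, $Z$ lies in the convex hull of the support.

By (10) and the independence of $q$ and $z'$,

$$\partial_\lambda A=\frac{\mathbb E[e^{-\tau X}-e^{-\tau Y}]}{\tau}=\mathbb E[e^{-\tau X}]\,\frac{1-r_\lambda(\tau)}{\tau}.$$

Therefore

$$\partial_\lambda Z=\frac{m}{\tau g}+\frac{(r_\lambda(\tau)-1)\,\mathbb Ee^{-\tau X}}{\tau^2A}.\tag{11}$$

This expression extends continuously to $\tau=0$ and is bounded for bounded $\tau$. If $m(\lambda)=0$, its value at $\tau=0$ is $\mathbb E(Y^2-X^2)/(2g)=\sigma^2/(2g)$. Thus, whenever $\theta(\lambda)$ is finite,

$$\partial_\lambda Z(\tau,\lambda)\big|_{\tau=\theta(\lambda)}=a(\lambda)/g(\lambda).\tag{12}$$

Next, let $\Gamma(\tau)=\ln(A/g)$. It is the cumulant generating function of a variable with range at most $2R_k$, so $0\le\Gamma''\le R_k^2$ and $|\Gamma'-\Gamma/\tau|\le2R_k$. Also $\tau\Gamma'-\Gamma=\int_0^\tau t\,\Gamma''(t)\,dt$. Consequently,

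$$0\le-\partial_\tau Z=\frac{\tau\Gamma'-\Gamma}{\tau^2}\le\min\Big\{\frac{R_k^2}2,\frac{2R_k}{|\tau|}\Big\}.\tag{13}$$

Let $D(n)$ be the integral of the right side over $[-n,n]$. Let $\theta_n$ be $\theta$ clipped to $[-n,n]$. For $-L\le\lambda_1\le\lambda_2\le L$, we claim that

$$-D(n)\le\Big[Z(\theta_n(\lambda),\lambda)\Big]_{\lambda_1}^{\lambda_2}-\int_{\lambda_1}^{\lambda_2}(\partial_\lambda Z)(\theta_n(\lambda),\lambda)\,d\lambda\le0.\tag{14}$$

To see this, partition the interval and change the two arguments of $Z$ alternately. Since $\theta_n$ is nondecreasing, (13) puts the sum of the $\tau$-increments in $[-D(n),0]$. Since $\theta_n$ is continuous a.e., the sum of the $\lambda$-increments converges to the integral by dominated convergence.

*4) Conclusion.* Take $[\lambda_1,\lambda_2]=[-L,L]$ in (14). The increment of $Z$ is at least $C$, by the end-point property. Where $|\theta|>n$, we have $r_\lambda(\theta_n)\le1$, so (11) is at most $|m|/(ng)$. Using (12) elsewhere,

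$$C\le S(\bar\varepsilon)+\frac1n\int_{-L}^L\frac{|m|}{g}\,d\lambda.$$

Letting $n\to\infty$ gives $C\le S(\bar\varepsilon)$. Since $S$ is nonincreasing, every $C>S(\varepsilon)$ has $\rho_k(C)\le H^*+\varepsilon$. This proves the upper bound.

For the lower bound, suppose $\rho_k(C)\le H^*+\varepsilon$. If $\rho_k(0)=H^*$, then $u=0$ is almost surely optimal at a maximizer of $H$. Then $a=0$ a.e. and $S=0$, so there is nothing to prove.

Otherwise, we may decrease $C$ until $0<\bar\varepsilon\le\varepsilon$. Indeed, scaling a policy's actions shows that $\rho_k$ is $L$-Lipschitz in $C$. Apply (14) to the interval $\{|\theta|\le n\}\cap[-L,L]$. The increment of $Z$ is at most $C+2R$, so

$$S(\varepsilon)\le C+2R+D(n)+\int_{|\theta|>n}\frac{a}{\varepsilon+G}\,d\lambda.\tag{15}$$

Put $\ell=\ln(3+2LR/\varepsilon)\ge1$ and $n=4\ell/R_k$. Then $D(n)=4R_k(1+\ln\ell)$. Since $G\le2LR$ on $[-L,L]$, the last term of (15) is at most

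$$\frac1n\int_{-L}^L\frac{|m|}{\varepsilon+G}\,d\lambda\le\frac{2\ell}n=\frac{R_k}2.$$

This proves (3).

Finally, fix the model. At each finite end of the set of minimizers of $G$, consider the limit of $\theta$ from outside. If it is infinite, then $a=0$ on that side. Choose $n$ larger than the absolute values of the finite limits. The last term of (15) is then bounded uniformly in $\varepsilon$. ∎

### B. Proof of Proposition 1

With probability $1/2$, let $U=[-1,0]$ and $c=0$. Otherwise, let $U=[0,1]$ and $c=P(1-u)$. Here $P\in[0,1]$ and

$$\Pr(P>\lambda)=\tfrac12\min\{1,\sqrt{\varepsilon/\lambda}\},\qquad 0<\lambda<1.$$

Then $H^*=H(0)=0$ and $G(\lambda)\le\lambda/2$ for $\lambda\ge0$. At $\lambda=\varepsilon x\in(\varepsilon,1)$, we have $m=\frac12-\frac14x^{-1/2}$ and $\theta=\ln(2\sqrt x)$. Hence

$$S(\varepsilon)\ge\int_1^{1/\varepsilon}\frac{1-\frac12x^{-1/2}}{(2+x)\ln(2\sqrt x)}\,dx=2\ln\ln(1/\varepsilon)-O(1).$$

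Consider the following policy on integer SoCs. Put $x_0=0$ and $x_j=\exp(2^{j-1})$ for $j\ge1$. Discharge one unit whenever possible. On an input of the second type, charge one unit at level $j$ exactly when $P>\varepsilon x_j$. The SoC never exceeds $\log_2\ln(1/\varepsilon)+2$.

By detailed balance, level $j\ge1$ has stationary probability at most

$$2^{-j}\prod_{1\le i<j}x_i^{-1/2}=2^{-j}\sqrt{e/x_j}.$$

Its expected cost is at most $\frac12\mathbb E\min(P,\varepsilon x_j)\le\frac\varepsilon2\sqrt{x_j}$, and level $0$ costs nothing. The average cost is therefore at most $\varepsilon\sqrt e/2<\varepsilon$. Since $2-1/\ln2>1/2$, the claim follows. ∎

### C. Proof of Theorem 2

It suffices to treat small $\varepsilon$, by monotonicity in $\varepsilon$. Write $g=\varepsilon+G$. All constants are independent of $\varepsilon$. One transition is denoted by $z\to(q,z')$.

*1) Spectral facts.* The number $r_\lambda(\tau)$ is the Perron root of the matrix with entries $\mathbb E[e^{\tau u_q(\lambda)}\mathbf 1_{z'=j}\mid z=i]$ [10, Ch. XI]. Let $\psi$ be its positive right eigenvector, normalized by $\mathbb E\psi(z)=1$.

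For bounded $\tau$, these matrices lie in a compact set of irreducible matrices, on which $r$ and $\psi$ are analytic functions of the entries. Monotonicity gives

$$\mathbb E|u_q(\lambda)-u_q(\lambda_1)|=|m(\lambda)-m(\lambda_1)|.$$

Hence $r$, $\psi$, and their $\tau$-derivatives of any fixed order are bounded. They also change by $O(|m(\lambda)-m(\lambda_1)|)$ between two prices. We call this property *$m$-Lipschitz*.

Let $\chi(\lambda,\cdot)$ be the mean-zero solution of the Poisson equation

$$\chi(\lambda,z)+H(\lambda)=\mathbb E[\phi_q(\lambda)+\chi(\lambda,z')\mid z].$$

Its right derivative $\dot\chi$ in $\lambda$ is the mean-zero solution of

$$\dot\chi(z)-m=\mathbb E[u_q(\lambda)+\dot\chi(z')\mid z].$$

Differentiating the eigenvector equation gives $\partial_\tau\psi|_{\tau=0}=\dot\chi$. Therefore

$$B=(\psi-1-\tau\dot\chi)/\tau^2$$

is bounded, Lipschitz in $\tau$, and $m$-Lipschitz. All quotients at $\tau=0$ are understood as limits.

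Call a response $u$ *two-sided* if $r(\tau)\to\infty$ as $\tau\to\pm\infty$. Give each possible transition of the chain the conditional essential supremum of $u$ as its weight. If some cycle has positive weight, then $r(\tau)\to\infty$ as $\tau\to+\infty$. If none does, erasing cycles shows that every sum of consecutive responses is at most $|\mathcal Z|R$ almost surely.

It follows that a response with $m\ge0$ that is not two-sided has sums bounded above by $|\mathcal Z|R$, and has $a=0$. For $m>0$, this uses $r(\tau)\ge e^{-\tau m}$. For $m=0$, boundedness on either side forces $r\equiv1$ by analyticity. The symmetric statement holds for $m\le0$.

A two-sided response has $r''>0$ everywhere. Indeed, $r''/r$ is the squared mean plus the asymptotic variance of $u$ under the exponentially tilted chain. If both vanished, $u$ would equal $f(z)-f(z')$ almost surely for some $f$, and its sums would be bounded.

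*2) The relevant prices.* Let $[\lambda_-,\lambda_+]$ be the set of minimizers of $G$. On its interior, $m=0$, so the response is almost surely independent of $\lambda$. If the interior is nonempty and this response is not two-sided, replace the set by one interior point. This covers an unbounded set of minimizers, where the response is zero.

Consider the pieces

$$P_-=(\lambda_--\delta,\lambda_-),\qquad P_0=(\lambda_-,\lambda_+),\qquad P_+=(\lambda_+,\lambda_++\delta).$$

Call $P_0$ *good* if it is nonempty. Call $P_\pm$ good if the limit of the response at $\lambda_\pm$ from within $P_\pm$ is two-sided. Let $J$ be the interior of the union of the closures of the good pieces. It is an interval, possibly empty.

The condition $r(\tau_0)>1$ is open. So, for small fixed $\delta$, all responses on $J$ and their one-sided limits from within $J$ are two-sided. They form a compact subset of $L^1$. Hence, on $J$, $\theta$ is bounded and $r''$ is bounded away from zero for bounded $\tau$.

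Write $r[\cdots]$ for divided differences. Then $\theta$ is the zero of $\tau\mapsto r[0,\tau]$, and $a=r[0,0,\theta]$. Thus $\theta$ and $a$ are $m$-Lipschitz on $J$, and $a$ is bounded away from zero there.

Beyond a good side piece, $G$ is bounded away from zero. On a side whose piece is not good, $a=0$. Therefore

$$S(\varepsilon)=\int_J\frac ag\,d\lambda+O(1).\tag{16}$$

*3) A test function.* Let $\bar a=a$ on $J$ and $\bar a=1$ elsewhere. The map $\xi(\lambda)=\int_0^\lambda\bar a/g$ is an increasing bijection of $\mathbb R$. Take a continuous function $\kappa(\xi)\in(0,2]$ bounded away from zero, and define the SoC coordinate by $ds=d\xi/\kappa$.

This defines an increasing function $\lambda(s)$, with inverse $s(\lambda)$. Set

$$\lambda'=\kappa g/\bar a,\qquad \tau=\kappa m/\bar a,\qquad F'(s)=\lambda(s).$$

Here $\lambda'$ is the a.e. derivative of $\lambda(s)$, and $(\ln g)'=\tau$ a.e. The values of $\tau$ are uniformly bounded. Define

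$$h(s,z)=F(s)+\chi(\lambda(s),z)+\lambda'(s)B(\lambda(s),\tau(s),z).$$

For an action $\hat u=\hat u(q,z')\in U(q)$, define the residual

$$\Delta=\mathbb E[c(q,\hat u)+h(s+\hat u,z')\mid z]-h(s,z)-H^*-\varepsilon.$$

For now, the SoC ranges over the whole line.

Let $W=R+1+\sup|\tau^{-1}\ln\psi|$, with the supremum over all prices, states, and the bounded range of $\tau$. Put

$$\mu=m(\lambda(s+W))-m(\lambda(s-W)),\qquad \nu=\sup_{|x|\le W}\Big|\frac{\kappa(s+x)}{\kappa(s)}-1\Big|.$$

Call $s$ *regular* if $\lambda([s-W,s+W])\subset J$.

*Lemma 1:* There are constants $K_0,p_0>0$, independent of $\kappa$, such that the following hold whenever $\nu\le1/2$.

- (a) The one-shot action for $F$ has $\Delta\le g(K_0\kappa-1)$.
- (b) If $s$ is regular and $\kappa\le1$, that action has $\Delta\le g[-(1-\kappa)p_0+K_0\kappa(\mu+\nu)]$.
- (c) If $s$ is regular, $\kappa\ge1$, and $\mu+\nu\le1/K_0$, every action has $\Delta\ge g[(\kappa-1)p_0-K_0(\mu+\nu)]$.

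*Proof:* Write $u=u_q(\lambda(s))$ and $d(x)=c(q,x)+\lambda x-\phi_q(\lambda)\ge0$. For $|x|\le W$, we have $\lambda'(s+x)=O(\lambda'(s))=O(\kappa g)$. Comparing the one-shot action with $u$ gives

$$d(\hat u)=O(\lambda'|\hat u-u|).\tag{17}$$

Also, $h(s+x,z')=F(s)+\lambda x+\chi(\lambda,z')+O(\lambda')$. The Poisson equation now gives (a).

If $s$ is regular, the Lipschitz properties give

$$\lambda'(s+x)=\lambda'(s)e^{\tau x}(1+O(\mu+\nu)),\qquad|x|\le W.\tag{18}$$

Across this window, $\dot\chi$ and $B$ change by $O(\mu+\nu)$. Integrating (18),

$$h(s+x,z')=F(s)+\lambda x+\chi(\lambda,z')+\lambda'[\Phi(x,z')+O(\mu+\nu)],$$

where

$$\Phi(x,z')=\frac{e^{\tau x}\psi(z')-1-\tau x-\tau\dot\chi(z')}{\tau^2}.$$

Consequently,

$$\Delta=-g+\mathbb E[d(\hat u)+\lambda'\Phi(\hat u,z')\mid z]-\lambda'B(z)+O(\kappa g(\mu+\nu)).\tag{19}$$

We first evaluate the main terms at $\hat u=u$, where $d=0$. We use the equations for $\psi$ and $\dot\chi$, the relation $\tau=\kappa\theta$, and $r(\tau)-1=\tau(\tau-\theta)r[0,\theta,\tau]$. They give

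$$-g+\lambda'\,\frac{(r(\tau)-1)\psi(z)+\tau m}{\tau^2}=g(\kappa-1)\,\frac{r[0,\theta,\tau]\,\psi(z)}{a}.\tag{20}$$

The last fraction is bounded below by a constant $p_0>0$.

It remains to compare other actions with $u$. Suppose $\hat x$ minimizes $c(q,x)+f(x)$, where $\lambda(s-W)<f'<\lambda(s+W)$ on $[-R,R]$. Comparison with the responses to these two prices gives

$$u_q(\lambda(s+W))\le\hat x\le u_q(\lambda(s-W)).$$

No convexity is needed for this comparison. Since $u$ lies in the same interval,

$$\mathbb E[|\hat x-u|\mid z]=O(\mu).\tag{21}$$

For (b), take $f(x)=F(s+x)$. The function $\Phi$ is uniformly Lipschitz on $[-R,R]$, so (17) and (19)–(21) give the claim.

For (c), take $f(x)=\lambda x+\lambda'\Phi(x,z')$. Then $\hat x$ minimizes the integrand in (19). With $\zeta=\tau^{-1}\ln\psi(z')$,

$$f'(x)=\lambda+\lambda'\int_0^{x+\zeta}e^{\tau t}\,dt,\qquad|x+\zeta|\le W-1.$$

By (18), this lies strictly between $\lambda(s-W)$ and $\lambda(s+W)$ when $\mu+\nu$ is below a fixed constant. Now (19)–(21) and $d\ge0$ give (c). ∎

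Fix $N$ large and $\gamma>0$ small, so that

$$N\ge2K_0,\qquad\gamma W\le\tfrac18,\qquad \frac2N+4\gamma W\le\min\Big\{\frac{p_0}{K_0},\frac1{K_0}\Big\}.\tag{22}$$

*4) Upper bound.* Take $\kappa=1/(1+v)$, where

$$v(\xi)=N\Big[\int_Je^{-\gamma|\xi-\xi(\lambda)|}\,dm(\lambda)+e^{-\gamma\operatorname{dist}(\xi,\ \mathbb R\setminus\xi(J))}\Big].$$

The function $v$ is bounded by $N(2R+1)$, and $\ln v$ is $\gamma$-Lipschitz. Since $d\xi/ds\le1$, we get $\nu\le4\gamma W(1-\kappa)\le1/2$.

At a regular point, $\mu\le2v/N$, so $\kappa\mu\le2(1-\kappa)/N$. Lemma 1(b) and (22) give $\Delta\le0$. At any other point, $v\ge N/2$, and Lemma 1(a) gives $\Delta\le0$.

The SoC interval corresponding to $J$ has length

$$\int_{\xi(J)}(1+v)\,d\xi\le S(\varepsilon)+N(4R+2)/\gamma.$$

Start the one-shot rule at $s(\lambda_+)$. We show that it stays within $O(1)$ of this interval, or of its starting point if $J$ is empty.

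- If $P_+$ is good, the rule never charges beyond $s(L)$, because the cost is $L$-Lipschitz. Also $s(L)-s(\lambda_++\delta)=O(1)$, since $g$ is bounded away from zero there.
- If $P_+$ is not good, then $\hat u\le u_q(\lambda_+)$ whenever $s>s(\lambda_+)+R$, by the comparison used for (21). Sums of these responses are at most $|\mathcal Z|R$. Hence $s_t\le s(\lambda_+)+(|\mathcal Z|+2)R$ almost surely.

The lower end is symmetric. Thus, for any choice of minimizers, the SoC stays in an interval of length $S(\varepsilon)+O(1)$. Imposing this interval as the capacity constraint does not change the rule.

The function $h$ is bounded on this interval. Telescoping $\Delta\le0$ gives average cost at most $H^*+\varepsilon$.

*5) Lower bound.* If no piece is good, (16) finishes the proof. Otherwise, shorten the side pieces to a fixed length $\delta'$ such that $N\int_Pdm\le1$ for every good piece $P$. This is possible because the pieces are open. By (16), the integrals of $a/g$ over these pieces still sum to $S(\varepsilon)-O(1)$. The set $J$ and the constants in Lemma 1 are kept unchanged.

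For each good piece, construct a separate test function with

$$\kappa=1+v,\qquad v(\xi)=N\int_Pe^{-\gamma|\xi-\xi(\lambda)|}\,dm(\lambda)\le1.$$

Restrict it to $s(P)$. At points farther than $W$ from the ends, $\mu\le2v/N$ and $\nu\le4\gamma Wv$. Lemma 1(c) and (22) give $\Delta\ge0$ for every action. The length of $s(P)$ is at least

$$\int_{\xi(P)}(1-v)\,d\xi\ge\int_P\frac ag\,d\lambda-O(1).$$

It remains to join adjacent pieces. Let them meet at $\lambda_0$, where $G(\lambda_0)=0$. Normalize both constructions by $s(\lambda_0)=0$ and $F(0)=0$. Call the left function $h_1$ and the right function $h_2$.

As $\varepsilon\to0$, $|\xi(\lambda)-\xi(\lambda_0)|\to\infty$ for each fixed $\lambda$ in either piece. So both pieces become arbitrarily long, and dominated convergence gives $\kappa\to1$ uniformly on bounded $s$-sets. On such sets, $\lambda(s)-\lambda_0=O(\varepsilon)$ and $\lambda'(s)/\varepsilon\to e^{\theta s}/a$, where $\theta$ and $a$ take their one-sided limits at $\lambda_0$. Hence, uniformly on bounded subsets of the corresponding open half-line,

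$$\frac{h_i(s,z)-\lambda_0s-\chi(\lambda_0,z)}{\varepsilon}\longrightarrow\frac{\Phi_i(s,z)}{a_i}.\tag{23}$$

Here $\Phi_i$ is $\Phi$ with $\tau=\theta$ and the same one-sided limits. Each $\Phi_i(s,z)$ tends to $+\infty$ as $|s|\to\infty$, including when $\theta=0$.

Put $\tilde h_1(s,z)=h_1(s-M,z)+\lambda_0M$. By (23), there is a constant $M>4W$ such that, for all small $\varepsilon$ and all $z$,

$$\tilde h_1>h_2\ \text{ on }(0,2W],\qquad h_2>\tilde h_1\ \text{ on }[M-2W,M).$$

Define $h$ as $\tilde h_1$ for $s\le0$, as $\max(\tilde h_1,h_2)$ on $(0,M)$, and as $h_2$ for $s\ge M$.

At each $(s,z)$, the branch equal to $h$ is farther than $W$ from its junction end. Moreover, $h$ dominates that branch at every possible next state. So $\Delta\ge0$ holds across the junction, and only the length $M$ is lost.

There are at most two junctions. After trimming the outer ends, we obtain a bounded $h$ with $\Delta\ge0$ for every action on an interval of length $S(\varepsilon)-O(1)$. By telescoping, every policy with at most this capacity has average cost at least $H^*+\varepsilon$. Apply this to $\varepsilon'>\varepsilon$ and let $\varepsilon'\downarrow\varepsilon$. This gives the lower bound in (4). ∎

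### D. Proof of Corollary 1

Both theorems give $C(\varepsilon)=S(\varepsilon)+O(1)$. It suffices to find the asymptotics of $S$ and invert them, using monotonicity of $\rho$.

In case 1, dominated convergence gives $\varepsilon S(\varepsilon)\to\sigma^2\ell/2$.

In case 2, $m$ is continuous at $\lambda^*$, and the response there is two-sided. Step 2 of Appendix C gives $a(\lambda)\to\sigma^2/2$ as $\lambda\to\lambda^*$. Hence

$$S(\varepsilon)\sim\sigma^2\int_0^\infty\frac{dx}{\varepsilon+\beta x^\alpha}=\frac{\pi\sigma^2\beta^{-1/\alpha}}{\alpha\sin(\pi/\alpha)}\,\varepsilon^{1/\alpha-1}.$$

In case 3, integrating $d\ln(\varepsilon+G)/\theta$ on each side gives $S(\varepsilon)\sim(1/\theta_++1/|\theta_-|)\ln(1/\varepsilon)$. ∎

## References

[1] C. Lu, H. Yi, J. Zhang, and C. Wu, "Self-improving online storage control for stable wind power commitment," *IEEE Trans. Smart Grid*, 2024, doi: 10.1109/TSG.2024.3350895.

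[2] P. Harsha and M. Dahleh, "Optimal management and sizing of energy storage under dynamic pricing for the efficient integration of renewable energy," *IEEE Trans. Power Syst.*, vol. 30, no. 3, pp. 1164–1181, 2015.

[3] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," *IEEE Trans. Power Syst.*, vol. 31, no. 3, pp. 1729–1743, 2016.

[4] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, vol. 21, no. 4, pp. 1049–1062, 2013.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, pp. 1135–1149, 2002.

[6] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, no. 9, pp. 3095–3113, 2007.

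[7] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," 2026, *arXiv:2610.07285*.

[8] B. Ata, J. M. Harrison, and L. A. Shepp, "Drift rate control of a Brownian processing system," *Ann. Appl. Probab.*, vol. 15, no. 2, pp. 1145–1160, 2005.

[9] S. Asmussen and H. Albrecher, *Ruin Probabilities*, 2nd ed. Singapore: World Scientific, 2010.

[10] S. Asmussen, *Applied Probability and Queues*, 2nd ed. New York, NY, USA: Springer, 2003.

[11] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 111, pp. 359–375, 1989.
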